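# The Exact Cost of Reducing the Search Space for Priority k-Median and k-Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reduced search spaces of Feng, Zhang, Huang, Xu and Wang (ISAAC 2020) cut an instance of priority k-median down to $k^{O(1)}$ candidate facilities in polynomial time, at a loss of $3+\epsilon$. For priority k-means the loss is $9+\epsilon$. We prove that both factors are optimal for this task unless NP = RP, and we determine what every further fraction of the facilities is worth. If a polynomial-time algorithm may keep, in expectation, a fixed fraction $\theta$ of the facilities and $k^{O(1)}$ more, then the infimum of its expected loss is exactly $3-2\theta$ for k-median and $9-8\theta$ for k-means, again unless NP = RP. A reduced search space together with a uniformly random set of facilities is therefore optimal. Under randomized ETH the lower bound tolerates $2^{k^{\delta}}$ additional facilities, where $\delta>0$ depends on the accuracy. It holds unconditionally, even for partition matroid median, if the choice must be made before the last $k$ facilities are seen. All lower bounds use general metrics and a number of facility priorities that grows with $k$.

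**2012 ACM Subject Classification** Theory of computation → Facility location and clustering

**Keywords and phrases** clustering, search space reduction, lower bounds, lossy kernelization

## 1 Introduction

Many FPT approximation algorithms for constrained clustering work in two stages. A polynomial-time stage discards almost all facilities, and an exponential-time stage searches among those that remain. Feng et al. [8] organize the first stage around a *reduced search space*, a sample $\mathcal H$ of $O(k\epsilon^{-3})$ clients that lies close to the optimal facilities. They obtain ratios $3+\epsilon$ for k-median and $9+\epsilon$ for k-means under several kinds of constraints. Goyal, Jaiswal and Kumar [10] reach the same ratios by a similar route.

We study the limits of the first stage on one of the problems of [8], *priority clustering*, introduced by Kumar and Sabharwal [16]. An instance has clients $\mathcal D$ and facilities $\mathcal F$ in a metric space with distance $d$, and several of them may share a point. Let $n=|\mathcal D\cup\mathcal F|$. Each $v\in\mathcal D\cup\mathcal F$ has a positive integer priority $p_v$. Each priority $p$ has a budget $k_p$, and $k=\sum_p k_p$. A set $\mathcal C\subseteq\mathcal F$ is *feasible* if it has at most $k_p$ facilities of each priority $p$. Its cost is

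$$\sum_{j\in\mathcal D}\min\{d(j,i)^z : i\in\mathcal C,\ p_i\ge p_j\},$$

where $z=1$ for k-median, $z=2$ for k-means, and $\min\emptyset=\infty$. Let $\mathrm{opt}(\mathcal F')$ be the least cost of a feasible subset of $\mathcal F'$. We assume that $\mathrm{opt}=\mathrm{opt}(\mathcal F)$ is finite. If all clients have priority 1, the problem is clustering under a partition matroid.

For this problem, the method of [8] needs only the nearest facility of each priority to each $h\in\mathcal H$. These are at most $k|\mathcal H|$ candidates, and the whole factor 3 is lost in choosing them. Could a more careful choice, or a much longer list, lose less? The earlier lower bounds that we know do not answer this.

- Under Gap-ETH, FPT algorithms cannot beat $1+2/e$ for k-median or $1+8/e$ for k-means [5]. The same bounds follow for efficiently computable lists of $f(k)$ candidates, and they are the best we know for such lists. For matroid constraints this argument can give no more, since FPT algorithms attain these ratios up to $\epsilon$ [13].
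- The factors 3 and 9 are tight for the particular sampling algorithm of [10], which says nothing about other ways to choose candidates. Jaiswal and Kumar [14] ask whether a factor below 3 is possible for the related notion of a universal weak coreset, which is built without knowing the constraints.
- The theory of lossy kernels [18] gives tools for ruling out approximate preprocessing. It has been applied to equal-size clustering with the cost as the parameter [2], which is a different regime from ours.

### 1.1 Our techniques and results

We allow the first stage to be any algorithm.

▶ **Definition 1** (filter). *A $(\theta,\sigma,\alpha)$-filter is a randomized algorithm that, on every instance, returns a set $\mathcal F'\subseteq\mathcal F$ with*

$$\mathbf E|\mathcal F'|\le\theta|\mathcal F|+\sigma(k)\qquad\text{and}\qquad \mathbf E[\mathrm{opt}(\mathcal F')]\le\alpha\cdot\mathrm{opt}.$$

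*In the model with* late facilities, *an adversary hides at most $k$ facilities from the filter, and these are added to $\mathcal F'$ afterwards. The filter still sees all clients and budgets.*

Fix $z\in\{1,2\}$, a rational $\theta\in[0,1)$, and $\epsilon\in(0,1]$. Define

$$\alpha(\theta)=3^z-(3^z-1)\theta .$$

Our results are listed below and in Table 1. The constant $\delta>0$ depends only on $\epsilon$.

1. **Efficient filters.** Unless NP = RP, there is no polynomial-time $(\theta,k^{O(1)},\alpha(\theta)-\epsilon)$-filter. Under randomized ETH this remains true with $2^{k^\delta}$ additional facilities and time $2^{k^\delta}n^{O(1)}$ (Theorem 10). This is our main result.
2. **A matching filter.** A reduced search space and a uniform sample of the facilities give a polynomial-time $(\theta,O(k^2),\alpha(\theta)+\epsilon)$-filter, even with late facilities (Theorem 5).
3. **Late facilities.** In this model no $(\theta,2^{k^\delta},\alpha(\theta)-\epsilon)$-filter exists, whatever its running time, even for partition matroids. A similar bound holds for arbitrary data structures (Theorem 8).
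4. **Kernels.** There is no $(3^z-\epsilon)$-approximate polynomial kernel for the parameter $k$ unless NP ⊆ coNP/poly (Corollary 12).

**Table 1.** Bounds for priority clustering. New results are marked ⋆⋆.

| Resources | Facilities kept | Ratio | Assumption | Ref. |
|---|---|---|---|---|
| polynomial time | $k^{O(1)}$ | $3^z+\epsilon$, with constant probability | none | [8] |
| FPT time | $f(k)$ | not $1+(3^z-1)/e-\epsilon$ | Gap-ETH | [5] |
| polynomial time, late facilities | $\theta\lvert\mathcal F\rvert+O(k^2)$ | $\alpha(\theta)+\epsilon$ | none | ⋆⋆ |
| polynomial time | $\theta\lvert\mathcal F\rvert+k^{O(1)}$ | not $\alpha(\theta)-\epsilon$ | NP ≠ RP | ⋆⋆ |
| time $2^{k^\delta}n^{O(1)}$ | $\theta\lvert\mathcal F\rvert+2^{k^\delta}$ | not $\alpha(\theta)-\epsilon$ | randomized ETH | ⋆⋆ |
| any time, late facilities | $\theta\lvert\mathcal F\rvert+2^{k^\delta}$ | not $\alpha(\theta)-\epsilon$ | none | ⋆⋆ |

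For example, unless NP = RP, keeping one percent of all facilities improves the k-median factor only from 3 to 2.98.

These bounds concern search space reduction, and they do not exclude better FPT algorithms of another kind. Our hard instances have $k^{O(1)}$ clients and integer distances of size $k^{O(1)}$. They thus have boundedly many types of facilities for each $k$, and can be solved exactly in FPT time. We make no claim about the other four problems of [8].

The proof has three parts. First, we build exponentially many solutions on a polynomial set of clients, such that the facilities of one solution are almost useless as substitutes in another. Second, we use the priorities to make a solution available only if its name extends to a satisfying assignment of a given circuit. Third, we show that a filter better than $\alpha(\theta)$ must favor the available solution, and this bias suffices to find the assignment.

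Several ingredients are borrowed. The metric with distances 1 and 3 is that of Guha and Khuller [11]. Packing many instances into one follows [4, 18], and the pruning of a list of prefixes follows Berman [3] and Mahaney [19]. Arranging for wrong choices to collide in a small set is a theme of communication lower bounds for matchings and auctions [9, 7]. Our small set is similar to the strong coverings used for hat-guessing games [17].

## 2 A family of incompatible covers

This section contains the combinatorial construction. Its *points* will become client locations, its *tokens* will become priorities of budget one, and its sets will become facilities. Constant factors may depend on $q$, but constants in exponents are absolute.

### 2.1 A general idea

For each string $x\in\{0,1\}^s$ we want a set $K_x$ of tokens, and one set of points per token, such that these sets cover almost everything. If each token of $K_x$ takes its set from some other string, then almost nothing should be covered. The difficulty is that different tokens may use different strings, and exponentially many strings are on offer.

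Our tokens are the axis-parallel lines of a grid. The string $x$ determines a small set $Z_x$ of points. Each line of $K_x$ lies inside $Z_x$ except for a short stretch, and these stretches tile nearly the whole grid. The position of the stretch along its line is a codeword for $x$. Every other string puts the stretch in the wrong place, and so covers little outside $Z_x$.

▶ **Theorem 2.** *Let $q\ge2$ be a power of two and $\nu=q\lceil q\ln q\rceil$. For every $s\ge1$ there are a set $U$ of points, a set $\mathcal T$ of tokens, an integer $1\le\kappa<|\mathcal T|$, and, for each $x\in\{0,1\}^s$, a set $K_x$ of $\kappa$ tokens and sets $S(t,x)\subseteq U$ for $t\in K_x$, with the following properties.*

*(a) $|U|$ and $|\mathcal T|$ are $O(s^{2\nu})$, and $|U|\le|\mathcal T|^2$. The sets $K_x$ and $S(t,x)$ can be computed from $x$ in time $s^{O(\nu)}$.*

*(b) For each $x$, the sets $S(t,x)$ with $t\in K_x$ cover at least $(1-1/q)|U|$ points.*

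*(c) Fix $x$. Let $\mathcal C$ be a set of pairs $(t,y)$ with $t\in K_x\cap K_y$, in which no token occurs twice and exactly $\varphi\kappa$ pairs have $y=x$. Then the sets $S(t,y)$ with $(t,y)\in\mathcal C$ cover at most $(\varphi+3/q)|U|$ points.*

### 2.2 Proof of Theorem 2

We start from a standard concatenated code.

▶ **Lemma 3.** *There are an alphabet $\Sigma$ of size $m=\Theta(s^2)$ and sets $B_x\subseteq\Sigma$, computable from $x\in\{0,1\}^s$ in polynomial time, such that $|B_x|=m/q$, and $|B_x\cap B_y|\le 2m/q^2$ for $x\ne y$.*

**Proof.** Let $\mathbb F$ be a field of characteristic two with $qs\le|\mathbb F|<2qs$. Let $\pi:\mathbb F\to\mathbb F_2^{\log_2q}$ be linear and onto. Set $\Sigma=\mathbb F\times\mathbb F\times\mathbb F_2^{\log_2q}$, $f_x(a)=\sum_{i=1}^s x_ia^{i-1}$, and

$$B_x=\{(a,b,\pi(bf_x(a))) : a,b\in\mathbb F\}.$$

Then $|B_x|=|\mathbb F|^2=m/q$. A pair $(a,b)$ gives an element of $B_x\cap B_y$ exactly when $\pi(b(f_x-f_y)(a))=0$. For $x\neq y$, at most a $1/q$ fraction of the values $a$ are roots of $f_x-f_y$. For every other $a$, exactly a $1/q$ fraction of the values $b$ satisfy the equation. ◀

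Let $L=\lceil q\ln q\rceil$ and $J=\mathbb Z_q\times\{1,\dots,L\}$, so that $|J|=\nu$. Let $U=\mathbb Z_q\times\Sigma^J$. A point $u$ has a coordinate $u_0\in\mathbb Z_q$ and a coordinate $u_{g,\ell}\in\Sigma$ for each $(g,\ell)\in J$.

A *line of direction* $(g,\ell)$ is a set of $m$ points that agree in all coordinates other than $u_{g,\ell}$. Let $\mathcal T$ be the set of all lines. Thus $|U|=qm^\nu$ and $|\mathcal T|=\nu qm^{\nu-1}$. With $[\cdot]$ denoting an indicator, define

$$\psi_x(u)=u_0+\sum_{(g,\ell)\in J}g\cdot[u_{g,\ell}\in B_x]\pmod q,\qquad Z_x=\psi_x^{-1}(0).$$

For a uniformly random $u$, the coordinate $u_0$ makes $\psi_x(u)$ uniform and independent of the coordinates indexed by $J$. In particular, $|Z_x|=|U|/q$.

A line $t$ of direction $(g,\ell)$ belongs to $K_x$ if its fixed coordinates satisfy both of the following conditions.

- (K1) The sum defining $\psi_x$, with the term for $(g,\ell)$ left out, is $0$ modulo $q$.
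- (K2) $u_{g,\ell'}\notin B_x$ for all $\ell'<\ell$.

For a line $t$ of direction $(g,\ell)$ and any string $y$, let $S(t,y)=\{u\in t: u_{g,\ell}\in B_y\}$. This set has $m/q$ points. Property (a) is immediate from these definitions.

▶ **Lemma 4.** *The sets $S(t,x)$ with $t\in K_x$ are pairwise disjoint, and their union has exactly $(1-(1-1/q)^L)|U|$ points.*

**Proof.** Let $t$ be the line of direction $(g,\ell)$ through a point $u$. By (K1) and (K2), we have $t\in K_x$ and $u\in S(t,x)$ if and only if $\psi_x(u)=g$ and $\ell$ is the least index with $u_{g,\ell}\in B_x$. At most one direction has this property, which proves disjointness.

Such a direction exists unless all $L$ coordinates $u_{\psi_x(u),\ell}$ lie outside $B_x$. By the independence noted above, this happens with probability $(1-1/q)^L$. ◀

Since $(1-1/q)^L\le1/q$, Lemma 4 gives (b). It also shows that $\kappa=|K_x|$ is positive, does not depend on $x$, and satisfies

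$$\kappa\, m/q\le|U|. \tag{1}$$

As $q<\nu$, this implies $\kappa<|\mathcal T|$.

To prove (c), let $t\in K_x$ have direction $(g,\ell)$. By (K1), every $u\in t$ with $u_{g,\ell}\notin B_x$ lies in $Z_x$. Hence, for $y\ne x$,

$$|S(t,y)\setminus Z_x|\le|B_x\cap B_y|\le2m/q^2.$$

The set $\mathcal C$ has at most $\kappa$ pairs. By (1), the number of points it covers is at most

$$|Z_x|+\varphi\kappa\cdot\frac mq+\kappa\cdot\frac{2m}{q^2}\le\Big(\frac1q+\varphi+\frac2q\Big)|U|.$$

This proves Theorem 2.

## 3 The trade-off

We give the upper bound first and then turn Theorem 2 into the lower bounds.

### 3.1 A filter with ratio α(θ) + ε

The first three steps of Algorithm 1 are a variant of the sampling in [8, 10]. We include an analysis because we need a bound in expectation for both objectives.

The algorithm starts from a set $\mathcal A$ of at most $k$ clients with $\Phi:=\sum_jd(j,\mathcal A)^z\le c_0\,\mathrm{opt}$, where $c_0$ is an absolute constant. Moving each optimal facility to its nearest client shows that some such set has $\Phi\le2^z\mathrm{opt}$. Local search [1, 12] on the clients alone, with priorities ignored, therefore finds $\mathcal A$ in polynomial time.

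**Algorithm 1.** A filter.

1. Compute $\mathcal A$, and let $R=\lceil c_0k(14/\epsilon)^z\rceil$.
2. If $\Phi>0$, draw $R$ clients independently, choosing $j$ with probability $w_j=d(j,\mathcal A)^z/\Phi$. Let $\mathcal H$ consist of $\mathcal A$ and the drawn clients.
3. For each $h\in\mathcal H$ and each $p$ with $k_p>0$, keep a facility of priority $p$ nearest to $h$, if there is one.
4. In addition, keep each facility independently with probability $\theta$.

The expected number of facilities kept is at most $\theta|\mathcal F|+k(k+R)$.

Fix an optimal solution. For each of its facilities $c$, let $\mathcal D_c$ be the set of clients it serves, and let $h_c$ be a nearest point of $\mathcal H$. Let $c'$ be the facility kept in Step 3 for $h_c$ and $p_c$. Then $d(c,c')\le2d(c,\mathcal H)$.

Order $\mathcal D_c$ by increasing distance from $c$. Call $j\in\mathcal D_c$ *missed* if neither $j$ nor an earlier client of $\mathcal D_c$ was drawn. Let $e_j=d(j,\mathcal A)$ if $j$ is missed, and $e_j=0$ otherwise. In both cases $d(c,\mathcal H)\le d(j,c)+e_j$, and so

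$$d(j,c')\le3d(j,c)+2e_j. \tag{2}$$

If $\Phi=0$, all $e_j$ vanish. Otherwise let $\bar w_j$ be the total probability of $j$ and its predecessors in $\mathcal D_c$. Then

$$\mathbf E\sum_{j\in\mathcal D_c}e_j^z=\Phi\sum_{j\in\mathcal D_c}w_j(1-\bar w_j)^R\le\Phi\int_0^1(1-v)^R\,dv\le\frac\Phi R .$$

Summing over the at most $k$ clusters gives $\mathbf E\sum_je_j^z\le(\epsilon/14)^z\,\mathrm{opt}$. By (2) and Minkowski's inequality,

$$\mathbf E\sum_c\sum_{j\in\mathcal D_c}d(j,c')^z\le(3+\epsilon/7)^z\,\mathrm{opt}\le(3^z+\epsilon)\,\mathrm{opt}.$$

Now open $c$ if Step 4 kept it, and open $c'$ otherwise. The two have the same priority, so the solution is feasible and may serve each $\mathcal D_c$ as before. Its expected cost is at most $(\theta+(1-\theta)(3^z+\epsilon))\,\mathrm{opt}$.

The set $\mathcal H$ depends only on the clients and $k$. If some facilities are late, we run Steps 3 and 4 on the others. Since all late facilities are added, the analysis still applies.

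▶ **Theorem 5.** *There is a polynomial-time $(\theta,O(k^2\epsilon^{-z}),\alpha(\theta)+\epsilon)$-filter, also in the model with late facilities.*

### 3.2 Guarded instances

From now on, $q$ is the least power of two with $q\ge210/\epsilon$, and $\gamma=\epsilon/16$. We use the objects of Theorem 2 for this $q$.

Let $Y\subseteq\{0,1\}^s$, and let $M$ be a positive multiple of $|U|$. The *core for $Y$* has $M/|U|$ clients of priority 1 at each point of $U$. For each $y\in Y$ it has the $\kappa$ facilities

$$\mathcal F_y=\{(t,y):t\in K_y\}.$$

Every token is a separate priority with budget 1, and the facility $(t,y)$ has token $t$.

The distance from $u\in U$ to $(t,y)$ is 1 if $u\in S(t,y)$, and 3 otherwise. Distinct points of $U$ are at distance 2, and so are distinct facilities. This is a metric, because a triangle with two sides of length 1 has a third side of length 2.

Our instances consist of a core and further *sites* of diameter at most 1, which may use further tokens. Any two of these parts are at distance $W=9M$. A solution of cost less than $W$ thus serves every client within its own part.

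▶ **Definition 6.** *Such an instance is* guarded by *$X\subseteq\{0,1\}^s$ if the following hold.*

- *(G1) For every feasible set of cost less than $W$, there is an $x\in X$ such that all its core facilities have tokens in $K_x$.*
- *(G2) For every $x\in X$, some feasible set of facilities outside the core uses no token of $K_x$ and serves the clients outside the core at total cost at most $M/q$.*

For $\mathcal F'\subseteq\mathcal F$ and $y\in Y$, write $\varphi_y(\mathcal F')=|\mathcal F'\cap\mathcal F_y|/\kappa$.

▶ **Lemma 7.** *Consider an instance with the core for $Y$ that is guarded by $X$.*

*(a) If $X\cap Y\ne\emptyset$, then $\mathrm{opt}\le(1+9/q)M$.*

*(b) Every $\mathcal F'\subseteq\mathcal F$ has $\mathrm{opt}(\mathcal F')\ge(\alpha(\varphi)-24/q)M$, where $\varphi=\max_{y\in X\cap Y}\varphi_y(\mathcal F')$, and $\varphi=0$ if $X\cap Y=\emptyset$.*

*(c) If $X\cap Y=\{x\}$ and a random set $\mathcal F'$ has $\mathbf E[\mathrm{opt}(\mathcal F')]\le(\alpha(\theta)-\epsilon)\,\mathrm{opt}$, then $\mathbf E[\varphi_x(\mathcal F')]\ge\theta+\gamma$.*

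**Proof.** (a) Take $x\in X\cap Y$, and open $\mathcal F_x$ together with the set from (G2). By Theorem 2(b), the cost is at most $M+(3^z-1)M/q+M/q\le(1+9/q)M$.

(b) The claimed bound is below $W$, so it suffices to consider a feasible $\mathcal C\subseteq\mathcal F'$ of cost less than $W$. Take $x$ from (G1). The core facilities of $\mathcal C$ have distinct tokens in $K_x$, and at most $\varphi\kappa$ of them have the form $(t,x)$. By Theorem 2(c), at most a fraction $\varphi+3/q$ of the core clients pay 1. The others pay $3^z$. The cost is therefore at least $(3^z-(3^z-1)(\varphi+3/q))M$, and $3^z-1\le8$.

(c) Let $\mu=\mathbf E[\varphi_x(\mathcal F')]$. Since $\alpha$ is affine, (a) and (b) give

$$\alpha(\mu)-24/q\le(\alpha(\theta)-\epsilon)(1+9/q)\le\alpha(\theta)-\epsilon+81/q.$$

Hence $(3^z-1)(\mu-\theta)\ge\epsilon-105/q\ge\epsilon/2$, and so $\mu\ge\theta+\epsilon/16$. ◀

The same arithmetic shows that

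$$(3^z-\epsilon)(1+9/q)<3^z-24/q. \tag{3}$$

By (a) and (b), any number between $\mathrm{opt}$ and $(3^z-\epsilon)\,\mathrm{opt}$ thus reveals whether $X\cap Y$ is empty.

### 3.3 Late facilities

Take the core for $Y$ with $M=|U|$ and no further tokens, so that $k=|\mathcal T|=O(s^{2\nu})$. Add $k-\kappa$ sites, each a single point with one client of priority 1. This is the visible part of the instance.

Given $x\in\{0,1\}^s$, place one late facility at each site, using each token outside $K_x$ once. The late facilities serve the sites at cost zero, and a solution of cost less than $W$ must open all of them. The instance is therefore guarded by $\{x\}$.

Let $\delta=1/(3\nu)$, so that $k^\delta=O(s^{2/3})$. Suppose there is a $(\theta,\sigma,\alpha(\theta)-\epsilon)$-filter with $\sigma(k)=O(2^{k^\delta})$, and run it with $Y=\{0,1\}^s$. The numbers $\mu_y=\mathbf E[\varphi_y(\mathcal F')]$ do not depend on $x$, because the filter does not see the late facilities. Lemma 7(c) gives $\mu_x\ge\theta+\gamma$ for every $x$. Since $|\mathcal F|\le\kappa2^s+k$, we obtain

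$$(\theta+\gamma)2^s\le\sum_x\mu_x\le\frac{\mathbf E|\mathcal F'|}{\kappa}\le\theta2^s+k+\sigma(k).$$

This is false for large $s$.

Next, consider any randomized data structure that is built from the visible part and is then given the late facilities, with their priorities and distances to the clients. Suppose that it returns a number in $[\mathrm{opt},(3^z-\epsilon)\mathrm{opt}]$ with probability at least $2/3$. By (3), it decides whether $x\in Y$, for arbitrary $Y$ and $x$. This is the index problem on $2^s$ bits, whose randomized one-way communication complexity is $\Omega(2^s)$ [15].

▶ **Theorem 8.** *There is a $\delta=\delta(\epsilon)>0$ such that the following hold in the model with late facilities, even if all clients have priority 1. No $(\theta,O(2^{k^\delta}),\alpha(\theta)-\epsilon)$-filter exists. Every data structure that estimates $\mathrm{opt}$ within a factor $3^z-\epsilon$ with probability $2/3$ needs at least $2^{k^\delta}$ bits for infinitely many $k$.*

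### 3.4 Guarding with a circuit

When the filter sees the whole instance, we hide $x$ by computational means. Let $V(x,w)$ be a Boolean circuit with $x\in\{0,1\}^s$ and size $|V|\ge s$. Let

$$X_V=\{x: V(x,w)=1\text{ for some }w\}.$$

By Theorem 2(a), we can extend $V$ with gates that compute the bits $a_t=[t\in K_x]$ for all $t\in\mathcal T$. The usual encoding of gates by clauses then yields a CNF formula $\Psi$ of size $|V|^{O(\nu)}$. Its variables include $x$, $w$ and the $a_t$. Its satisfying assignments correspond to the pairs $(x,w)$ with $V(x,w)=1$, and each of them has $a_t=[t\in K_x]$ for all $t$.

**Tokens.** Each literal $\lambda$ receives a list of *low* tokens $o^\lambda_1,\dots,o^\lambda_{r(\lambda)}$. The list has one new token for each occurrence of $\lambda$ in a clause. If $\lambda$ is the positive literal $a_t$, the list also contains the core token $t$. In addition, $\lambda$ receives new *high* tokens $g^\lambda_0,\dots,g^\lambda_{r(\lambda)}$.

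All tokens are distinct priorities with budget 1, and every high token is above every low token. Thus $k$ is the number of tokens. A *low client* has priority 1. A *high client* has the least priority of a high token.

**Sites.** We take the core for $Y$ with $M=qk|U|$ and add three kinds of sites.

- For each variable $v$, a point with one low client and two facilities, with tokens $g_0^v$ and $g_0^{\neg v}$.
- For each clause, a point with one low client and one facility for each occurrence in the clause, with the token of that occurrence.
- For each literal $\lambda$ and $1\le i\le r(\lambda)$, a *link* $(\lambda,i)$ made of two points at distance 1. The left point has $W$ low clients and two facilities, with tokens $g^\lambda_{i-1}$ and $o^\lambda_i$. The right point has one high client and one facility, with token $g^\lambda_i$.

Call this instance $\mathcal I(V,Y)$. Its parameter $k$ does not depend on $Y$, and $k=O(|V|^b)$ for a constant $b=O(\nu)$. Each token occurs on at most two facilities outside the core, so $|\mathcal F|\le\kappa|Y|+2k$. As $|U|\le k^2$, there are $O(k^4)$ clients, and all distances are integers of size $O(k^3)$. The optimum is finite, since one facility with a high token can serve everyone. The instance can be built in time polynomial in $|V|$ and $|Y|$.

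▶ **Lemma 9.** *The instance $\mathcal I(V,Y)$ is guarded by $X_V$.*

**Proof.** For (G1), consider a feasible set of cost less than $W$. Every site has an open facility. At a link, the left point has an open facility, since otherwise its $W$ clients pay at least 1 each. Also, some open facility of the link has a high token, because of the high client. Consequently:

(∗) If $g^\lambda_{i-1}$ is not used at link $(\lambda,i)$, then both $o^\lambda_i$ and $g^\lambda_i$ are used there.

At each variable site, choose one open facility. If its token is $g_0^\lambda$, declare $\lambda$ false and its negation true.

Let $\lambda$ be false. Its token $g_0^\lambda$ is used at the variable site, and every token can be used only once. Induction on $i$ with (∗) shows that $o^\lambda_i$ and $g^\lambda_i$ are used at link $(\lambda,i)$ for all $i$. So a low token used at a clause site or in the core belongs to a true literal.

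Every clause site uses a low token, so the assignment satisfies $\Psi$. It therefore determines an $x\in X_V$. Each token $t$ used in the core has $a_t$ true, which means that $t\in K_x$.

For (G2), let $x\in X_V$ and extend it to a satisfying assignment of $\Psi$. Open the following facilities.

- For a false literal $\lambda$, use $g_0^\lambda$ at its variable site, and use $o_i^\lambda$ and $g_i^\lambda$ at each link $(\lambda,i)$.
- For a true literal $\lambda$, use $g_{i-1}^\lambda$ at each link $(\lambda,i)$.
- At each clause site, use the token of one occurrence of a true literal.

No token is used twice. No token $t\in K_x$ is used, because $a_t$ is true. Outside the core, only high clients pay anything, and each pays at most 1. The total is at most $k\le M/q$. ◀

### 3.5 Efficient filters

Suppose there is a $(\theta,\sigma,\alpha(\theta)-\epsilon)$-filter with running time $\sigma(k)n^{O(1)}$ on the instances $\mathcal I(V,Y)$. Here $\sigma(k)$ is an increasing polynomial or $2^{k^\delta}$. We use the filter to solve 3-SAT.

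Let the formula have $N$ variables, and hence $O(N^3)$ distinct clauses. The isolation procedure of Valiant and Vazirani [20] adds random parity constraints and produces $O(N)$ circuits of size $O(N^3)$ on the same variables. Every assignment that satisfies one of the circuits satisfies the formula. If the formula is satisfiable, then with probability at least $0.9$ some circuit has exactly one satisfying assignment. It thus suffices to find the satisfying assignment of such a circuit $V$.

For $1\le s\le N$, regard the first $s$ inputs of $V$ as $x$ and the others as $w$. Then $X_V=\{x^{(s)}\}$, where $x^{(s)}$ is the prefix of length $s$ of the satisfying assignment. Let $\bar k=O(N^{3b})$ bound the parameter of $\mathcal I(V,Y)$ for all $s$, and let

$$T=\lceil4(2\bar k+\sigma(\bar k))/\gamma\rceil .$$

**Algorithm 2.** Finding the satisfying assignment.

1. Let $Y$ contain only the empty string.
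2. For $s=1,\dots,N$, replace $Y$ by $\{y0,y1:y\in Y\}$, and then repeat the following while $|Y|>T$.
   - Run the filter repeatedly on $\mathcal I(V,Y)$ to estimate $\mu_y=\mathbf E[\varphi_y(\mathcal F')]$ within $\gamma/4$ for all $y\in Y$.
   - Delete from $Y$ a string with the smallest estimate.
3. Test each string of $Y$ on $V$.

We always have $|Y|\le2T$, and there are at most $NT$ deletions. Each $\varphi_y$ lies in $[0,1]$. By Hoeffding's inequality, $O(\gamma^{-2}\log(NT))$ runs per deletion make all estimates accurate with probability at least $0.9$.

Assume that the estimates are accurate. We show that $x^{(s)}$ stays in $Y$. The extension step clearly preserves this, so consider a deletion. Since $|Y|>T$, the size guarantee of the filter gives

$$\sum_{y\in Y}\mu_y\le\frac{\theta(\kappa|Y|+2k)+\sigma(k)}{\kappa}\le\theta|Y|+2\bar k+\sigma(\bar k)\le\Big(\theta+\frac\gamma4\Big)|Y|.$$

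The smallest estimate is therefore at most $\theta+\gamma/2$. By Lemmas 9 and 7(c), the estimate for $x^{(s)}$ is at least $\theta+3\gamma/4$. So $x^{(s)}$ is not deleted, and Step 3 finds the assignment.

On every circuit, the running time is polynomial in $N$ and $\sigma(\bar k)$. The algorithm accepts only after verifying an assignment. If $\sigma$ is a polynomial, this puts 3-SAT in RP. If $\sigma(k)=2^{k^\delta}$ with $\delta=1/(4b)$, the running time is $2^{O(N^{3/4})}$. This contradicts randomized ETH, which excludes bounded-error algorithms for 3-SAT with running time $2^{o(N)}$.

▶ **Theorem 10.** *Unless NP = RP, there is no polynomial-time $(\theta,k^{O(1)},\alpha(\theta)-\epsilon)$-filter. Under randomized ETH, there is a $\delta=\delta(\epsilon)>0$ such that no $(\theta,2^{k^\delta},\alpha(\theta)-\epsilon)$-filter runs in time $2^{k^\delta}n^{O(1)}$. Both statements hold for instances with unit budgets, two client priorities, and $k^{O(1)}$ clients.*

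The guarantee in [8] holds with constant probability rather than in expectation. This does not avoid the lower bound.

▶ **Corollary 11.** *Unless NP = RP, no polynomial-time algorithm returns $k^{O(1)}$ facilities that contain a $(3^z-\epsilon)$-approximate solution with probability at least a constant $\rho>0$.*

**Proof.** Add to its output that of an independent run of Algorithm 1, with $\theta=0$ and accuracy $\rho\epsilon/2$. The expected ratio of the union is at most

$$\rho(3^z-\epsilon)+(1-\rho)(3^z+\rho\epsilon/2)\le3^z-\rho\epsilon/2.$$

Now apply Theorem 10 with $\theta=0$ and accuracy $\rho\epsilon/2$. ◀

### 3.6 Approximate kernels

A filter may only delete facilities, whereas a kernel may rewrite the instance. An *$\alpha$-approximate polynomial kernel* [18] consists of two deterministic polynomial-time algorithms. The first maps an instance to one of size $k^{O(1)}$. The second lifts every $c$-approximate solution of the new instance to an $\alpha c$-approximate solution of the original.

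We use the complementary witness lemma of Dell and van Melkebeek [6]. Suppose a polynomial-time player holds $\tau(s)$ strings of length at most $s$, for a polynomially bounded $\tau$, and may talk to an unbounded oracle. If the player can decide whether some string belongs to a language while sending $O(\tau(s)\log\tau(s))$ bits, then that language is in coNP/poly.

Assume that a $(3^z-\epsilon)$-approximate polynomial kernel exists. Let $Y$ be a set of 3-SAT instances, padded to a common length $s$. Let $V(x,w)$ be a polynomial-size circuit that checks whether $w$ satisfies the formula $x$. The player sends the kernel of $\mathcal I(V,Y)$ to the oracle, receives an optimal solution, and lifts it. By Lemma 9 and (3), the cost of the lifted solution tells whether $Y$ contains a satisfiable formula. The message has $s^{O(1)}$ bits regardless of $|Y|$, so the lemma applies with a large enough polynomial $\tau$.

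▶ **Corollary 12.** *Unless NP ⊆ coNP/poly, priority k-median has no $(3-\epsilon)$-approximate polynomial kernel for the parameter $k$, and priority k-means has no $(9-\epsilon)$-approximate one.*

## References

1. V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit. Local search heuristics for k-median and facility location problems. *SIAM J. Comput.*, 33(3), 2004.
2. S. Bandyapadhyay, F. V. Fomin, P. A. Golovach, N. Purohit, and K. Simonov. Lossy kernelization of same-size clustering. arXiv:2107.07383.
3. P. Berman. Relationship between density and deterministic complexity of NP-complete languages. In *Proc. ICALP*, 1978.
4. H. L. Bodlaender, R. G. Downey, M. R. Fellows, and D. Hermelin. On problems without polynomial kernels. *J. Comput. Syst. Sci.*, 75(8), 2009.
5. V. Cohen-Addad, A. Gupta, A. Kumar, E. Lee, and J. Li. Tight FPT approximations for k-median and k-means. In *Proc. ICALP*, 2019.
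6. H. Dell and D. van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. *J. ACM*, 61(4), 2014.
7. S. Dobzinski, N. Nisan, and S. Oren. Economic efficiency requires interaction. In *Proc. STOC*, 2014.
8. Q. Feng, Z. Zhang, Z. Huang, J. Xu, and J. Wang. A unified framework of FPT approximation algorithms for clustering problems. In *Proc. ISAAC*, 2020.
9. A. Goel, M. Kapralov, and S. Khanna. On the communication and streaming complexity of maximum bipartite matching. In *Proc. SODA*, 2012.
10. D. Goyal, R. Jaiswal, and A. Kumar. FPT approximation for constrained metric k-median/means. arXiv:2007.11773.
11. S. Guha and S. Khuller. Greedy strikes back: Improved facility location algorithms. *J. Algorithms*, 31(1), 1999.
12. A. Gupta and K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554.
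13. T. Inamdar. A $(1-1/e-\varepsilon)$ FPT approximation for submodular maximization over matroid intersections, and applications. arXiv:2612.42921.
14. R. Jaiswal and A. Kumar. Universal weak coreset. arXiv:2305.16890.
15. I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 8(1), 1999.
16. A. Kumar and Y. Sabharwal. The priority k-median problem. In *Proc. FSTTCS*, 2007.
17. H. W. Lenstra and G. Seroussi. On hats and other covers. In *Proc. ISIT*, 2002.
18. D. Lokshtanov, F. Panolan, M. S. Ramanujan, and S. Saurabh. Lossy kernelization. In *Proc. STOC*, 2017.
19. S. R. Mahaney. Sparse complete sets for NP: Solution of a conjecture of Berman and Hartmanis. *J. Comput. Syst. Sci.*, 25(2), 1982.
20. L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.*, 47, 1986.
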